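\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\title{A short proof of Renault's theorem on the uniform value in dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renault proved that a deterministic dynamic programming problem with bounded rewards has a uniform value when a certain two-parameter family of value functions is precompact. We give a short, self-contained proof of this theorem, including the formulas for the value and the uniform convergence of the $n$-stage values. The proof also shows that every conclusion but the last holds under a weaker assumption: the values of the problems whose payoff is the worst of the first $n$ running averages converge uniformly.
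\end{abstract}

\section{Introduction}

We study deterministic dynamic programming problems with an arbitrary state space and rewards in $[0,1]$. Let $v_n$ be the best average reward over $n$ stages. The problem has a {\it uniform value} if $v_n$ has a limit and, for each $\varepsilon>0$, a single play earns this limit up to $\varepsilon$ over all long horizons.

Uniform convergence of $(v_n)$ does not ensure this (Monderer and Sorin, 1993; Lehrer and Monderer, 1994). Renault (2011) introduced the value $w_{m,n}$ of the problem in which $m$ unpaid moves are made, after which the payoff is the worst of the next $n$ running averages. His main theorem says that if the set $W$ of all functions $w_{m,n}$ is precompact for the uniform distance, then the uniform value exists, is given by several sup-inf and inf-sup formulas, and is the uniform limit of $(v_n)$.

Renault's proof turns the state space into a precompact pseudometric space, proves pointwise and then uniform convergence of the values, and finally builds a play which alternates forever between unpaid and paid phases of carefully chosen lengths. Quincampoix and Renault (2011) use the same scheme in continuous time, and Renault (2014) extends the part concerning the limit value to general evaluations. Renault and Venel (2017) and Venel and Ziliotto (2016) use invariant measures to obtain stronger notions of value in stochastic models, under compactness and continuity assumptions which the theorem above does not make. We know of no proof of the full theorem other than the original one.

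Our proof is based on the function $w=\inf_n w_{0,n}$ and on one inequality: if $(w_{0,n})_n$ converges uniformly, the average reward along a long path cannot much exceed the largest value of $w$ {\it on that path}. Hence, from a state where $w>a$, the decision maker can move to a state where again $w>a$, with all running averages above $a$ on the way. Repeating this gives the required play. Unpaid moves are needed only once, at the start. There are no errors to sum, and no topology is put on the state space.

The inequality comes from cutting a path into short blocks. This device is the one used in lemma 3.4 of Renault (2011); it is also familiar from the proof of the ergodic theorem by Katznelson and Weiss (1982), and is close to the lemma of Pliss (1972). The idea of chaining finite paths which pay well and end in a good state is in Renault's lemma 4.1 and proposition 4.2, and he relates it to Lehrer and Sorin (1992) and Rosenberg {\it et al.} (2002). What we add is to judge a state by $w$ rather than by the limit value, and to use the cutting argument to find the next good state on the path itself.

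Section \ref{secmodel} recalls the model and section \ref{secmain} states the results. The whole proof is in section \ref{secproof}, and relies on none of the works just cited. Section \ref{seccom} gives two examples and a comparison with the original argument.

\section{Model}\label{secmodel}

We keep the notation of Renault (2011). Throughout, $Z$ is a non empty set of states, $F$ assigns to each state $z$ a non empty set $F(z)\subset Z$ of successors, and $r:Z\to[0,1]$ is the reward. We write $\Gamma(z)$ for the problem started at $z$.

A {\it play} at $z_0$ is a sequence $s=(z_t)_{t\geq1}$ with $z_t\in F(z_{t-1})$ for all $t\geq 1$. These plays form the set $S(z_0)$. A {\it path} from $z_0$ is a non empty finite initial segment of such a play. We put
$$\gamma_n(s)=\frac1n\sum_{t=1}^n r(z_t),\qquad v_n(z)=\sup_{s\in S(z)}\gamma_n(s).$$

\begin{defi} For $z$ in $Z$, let
$$\underline v(z)=\sup_{s\in S(z)}\liminf_n\gamma_n(s),\quad v^-(z)=\liminf_n v_n(z),\quad v^+(z)=\limsup_n v_n(z).$$
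Clearly $\underline v\leq v^-\leq v^+$. When the three numbers coincide at $z$, their common value is called the uniform value of $\Gamma(z)$.
\end{defi}

\section{Main results}\label{secmain}

In what follows $m$ ranges over the integers $m\geq0$, and $n$ over the integers $n\geq1$. An inequality between functions is meant to hold at every state.

\begin{defi} For a play $s=(z_t)_{t\geq1}$ and a state $z$, let
$$\gamma_{m,n}(s)=\frac1n\sum_{t=m+1}^{m+n}r(z_t),\qquad v_{m,n}(z)=\sup_{s\in S(z)}\gamma_{m,n}(s),$$
$$w_{m,n}(z)=\sup_{s\in S(z)}\;\min_{1\leq l\leq n}\gamma_{m,l}(s).$$
Write $w_n=w_{0,n}$. The sequence $(w_n)$ is non increasing, and we denote its pointwise limit by $w$.
\end{defi}

The set $W=\{w_{m,n}: m\geq 0,\ n\geq 1\}$ carries the uniform distance. Recall that a metric space is precompact if it has a finite $\varepsilon$-net for every $\varepsilon>0$ or, equivalently, if every sequence in it has a Cauchy subsequence. Here is theorem 3.7 of Renault (2011).

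\begin{thm}[Renault]\label{thmA} Suppose that $W$ is precompact. Then $\Gamma(z)$ has a uniform value $v^*(z)$ for each $z$ in $Z$, and
\begin{equation}\label{eqvalue}
\begin{split}
v^*=\underline v=v^-=v^+&=\sup_m\inf_n w_{m,n}=\sup_m\inf_n v_{m,n}\\
&=\inf_n\sup_m w_{m,n}=\inf_n\sup_m v_{m,n}.
\end{split}
\end{equation}
Moreover, $v_n\to v^*$ uniformly on $Z$.
\end{thm}

The same proof gives the following statement, in which the assumption only concerns $m=0$.

\begin{thm}\label{thmB} Suppose that $w_n\to w$ uniformly on $Z$. Then $\Gamma(z)$ has a uniform value $v^*(z)$ for each $z$ in $Z$, and {\rm(\ref{eqvalue})} holds. Furthermore, $v^*(z)$ is the supremum of $w$ over the states reachable from $z$ (including $z$), and
$$w(z)=\sup_{s\in S(z)}\inf_n\gamma_n(s).$$
\end{thm}

For completeness we recall how Renault deduces from theorem \ref{thmA} a criterion on the data of the problem.

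\begin{cor}[Renault] Let $(Z,d)$ be a precompact metric space on which $r$ is uniformly continuous. Suppose that for all states $z,z'$, each point of $F(z)$ is within $d(z,z')$ of some point of $F(z')$. Then the conclusions of theorem \ref{thmA} hold.
\end{cor}

\noindent{\bf Proof:} By induction, each play at $z$ stays within $d(z,z')$ of some play at $z'$. So every $w_{m,n}$ inherits the modulus of continuity of $r$, and $W$ is precompact by Ascoli's theorem. \hfill$\Box$

\section{Proof of theorems \ref{thmA} and \ref{thmB}}\label{secproof}

\subsection{Proof of theorem \ref{thmB}}\label{subB}

Suppose that $w_n\to w$ uniformly.

\medskip
\noindent{\bf Step 1. A long path earns little more than the maximum of $w$ on it.}

\begin{lem}\label{lemcut} For each $\varepsilon>0$ there is $N(\varepsilon)\geq1$ such that, for every play $s=(z_t)_{t\geq1}$ at any state and every $n\geq N(\varepsilon)$,
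$$\gamma_n(s)\leq\max_{1\leq t\leq n}w(z_t)+\varepsilon.$$
\end{lem}

\noindent{\bf Proof:} Choose $k$ with $w_k\leq w+\varepsilon/2$, and an integer $N(\varepsilon)\geq 2k/\varepsilon$. Given $s$ and $n\geq N(\varepsilon)$, put $b=\max_{1\leq t\leq n}w(z_t)+\varepsilon/2$. For $1\leq t\leq n$ we have $w_k(z_t)\leq b$. Since $(z_{t+1},z_{t+2},\dots)$ is a play at $z_t$, there is $l(t)\in\{1,\dots,k\}$ with $\gamma_{t,l(t)}(s)\leq b$.

Start at $t=1$, and jump from $t$ to $t+l(t)$ as long as $t+l(t)\leq n$. The last position $T$ satisfies $n-k<T\leq n$. The jumps cut the stages $2,\dots,T$ into blocks of average reward at most $b$, and leave out $1+n-T\leq k$ of the first $n$ stages. Hence $\gamma_n(s)\leq b+k/n\leq b+\varepsilon/2$. \hfill$\Box$

\medskip
\noindent{\bf Step 2. Building a play.}

\begin{lem}\label{lemplay} If $w(z)>a$, then some play $s$ at $z$ has $\gamma_n(s)>a$ for all $n\geq 1$.
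\end{lem}

\noindent{\bf Proof:} Let $A=\{y\in Z: w(y)>a\}$. Call a path {\it good} if it ends in $A$ and each of its non empty initial segments has average reward greater than $a$.

There is a good path from every $y$ in $A$. Indeed, choose $\varepsilon>0$ with $w(y)>a+\varepsilon$, and let $N=N(\varepsilon)$. As $w_N(y)>a+\varepsilon$, some play $(y_t)_{t\geq1}$ at $y$ has its first $N$ running averages greater than $a+\varepsilon$. Lemma \ref{lemcut} then gives $t\in\{1,\dots,N\}$ with $w(y_t)>a$, and $(y_1,\dots,y_t)$ is good.

Now follow a good path from $z$, then a good path from its endpoint, and so on. Any initial segment of the resulting play consists of complete good paths followed by an initial segment of a good path. So its average reward is greater than $a$. \hfill$\Box$

\medskip
Lemma \ref{lemplay} gives $w(z)\leq\sup_{s\in S(z)}\inf_n\gamma_n(s)$. The converse holds because the right-hand side is at most $w_n(z)$ for every $n$.

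\medskip
\noindent{\bf Step 3. The value.}

Let $F^m(z)$ be the set of states reachable from $z$ in exactly $m$ moves, with $F^0(z)=\{z\}$, and put
$$u_m(z)=\sup_{y\in F^m(z)}w(y),\qquad u=\sup_m u_m.$$
Splitting plays after $m$ moves, we get
\begin{equation}\label{eqlow}
u_m(z)\leq\sup_{y\in F^m(z)}w_n(y)=w_{m,n}(z)\leq v_{m,n}(z).
\end{equation}
On the other hand, $w\leq u(z)$ at every state of a play at $z$. So lemma \ref{lemcut}, applied to the part of the play after stage $m$, gives
\begin{equation}\label{equp}
v_{m,n}\leq u+\varepsilon\qquad\text{for all } m\geq0 \text{ and } n\geq N(\varepsilon).
\end{equation}

Taking $m=0$ in (\ref{equp}) shows that $v^+\leq u$. If $y\in F^m(z)$ and $a<w(y)$, one can go from $z$ to $y$ and continue with the play given by lemma \ref{lemplay} at $y$. The first $m$ rewards do not affect the $\liminf$ of the averages, so $\underline v(z)\geq a$. Thus $u\leq\underline v\leq v^-\leq v^+\leq u$: the uniform value exists and is $v^*=u$.

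Finally, whether $x_{m,n}$ stands for $w_{m,n}$ or for $v_{m,n}$, (\ref{eqlow}) and (\ref{equp}) yield
$$u\leq\sup_m\inf_n x_{m,n}\leq\inf_n\sup_m x_{m,n}\leq u.$$
This proves (\ref{eqvalue}) and theorem \ref{thmB}. \hfill$\Box$

\subsection{Proof of theorem \ref{thmA}}

Suppose that $W$ is precompact. The monotone sequence $(w_n)$ has a uniformly Cauchy subsequence, so it converges uniformly, and subsection \ref{subB} applies. It remains to show that $v_n\to u$ uniformly.

Fix $\varepsilon>0$, and $k$ with $w_k\leq w+\varepsilon$. By (\ref{eqlow}), $u_m\leq w_{m,k}\leq u_m+\varepsilon$ for all $m$. The subset $\{w_{m,k}:m\geq0\}$ of $W$ is precompact, so for some $M$ the functions $w_{0,k},\dots,w_{M,k}$ form an $\varepsilon$-net of it. Therefore
$$u\leq\sup_m w_{m,k}\leq\max_{m\leq M}w_{m,k}+\varepsilon\leq\max_{m\leq M}u_m+2\varepsilon.$$
Since rewards lie in $[0,1]$, we also have $u_m\leq v_{m,n}\leq v_n+m/n$. Together with (\ref{equp}), this gives
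$$u-2\varepsilon-\frac Mn\leq v_n\leq u+\varepsilon\qquad\text{for all } n\geq N(\varepsilon).$$
Neither $M$ nor $N(\varepsilon)$ depends on the state, so the convergence is uniform. \hfill$\Box$

\section{Comments}\label{seccom}

\begin{exa} {\it The assumption of theorem \ref{thmB} is strictly weaker than that of theorem \ref{thmA}, and does not make $(v_n)$ converge uniformly.}

Let $Z=\{0,1,2,\dots\}$ and $F(j)=\{\max(j-1,0)\}$, with $r(0)=1$ and $r(j)=0$ for $j\geq1$. Then $w_{m,n}$ is the indicator function of $\{0,\dots,m+1\}$. So the sequence $(w_n)$ is constant, while $W$ is not precompact. The uniform value is $1$ at every state, but $v_n(n+1)=0$ for all $n$.
\end{exa}

\begin{exa} {\it Uniformity cannot be dropped from the assumption of theorem \ref{thmB}.}

This is a standard type of example. Keep the previous transitions, and add a state $o$ with $F(o)=\{1,2,\dots\}$. Now let $r(j)=1$ for $j\geq1$, and $r(0)=r(o)=0$. Moving from $o$ to $n$ shows that $w_n(o)=v_n(o)=1$ for all $n$. But every play ends up staying at $0$, so $\underline v(o)=0$ and $\Gamma(o)$ has no uniform value.
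\end{exa}

\begin{rem} {\it Comparison with the original proof.}

Renault's construction keeps $v^*$ almost constant from one block to the next. A state where $v^*$ is high may be many moves away from any good reward. So each block has to begin with an unpaid phase, whose length must be bounded independently of the state and be small compared with the preceding paid phase. This is why uniform estimates come first in his proof; they are obtained from the pseudometric, the convergence of the reachable sets and two equicontinuity arguments. A further argument, which doubles the horizon, controls $v^*$ at the end of each block.

At a state where $w$ is high, good running averages are available at once, and lemma \ref{lemcut} supplies the next such state. None of the steps just listed is then needed, and the same lemma gives the upper bound (\ref{equp}). Precompactness in the index $m$ is used only at the very end, for the uniform lower bound on $v_n$.
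\end{rem}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Katznelson, Y. and B. Weiss (1982): A simple proof of some ergodic theorems. Israel Journal of Mathematics, 42, 291--296.

Lehrer, E. and D. Monderer (1994): Discounting versus averaging in dynamic programming. Games and Economic Behavior, 6, 97--113.

Lehrer, E. and S. Sorin (1992): A uniform Tauberian theorem in dynamic programming. Mathematics of Operations Research, 17, 303--307.

Monderer, D. and S. Sorin (1993): Asymptotic properties in dynamic programming. International Journal of Game Theory, 22, 1--11.

Pliss, V.A. (1972): On a conjecture of Smale. Differentsial'nye Uravneniya, 8, 268--282.

Quincampoix, M. and J. Renault (2011): On the existence of a limit value in some non expansive optimal control problems. SIAM Journal on Control and Optimization, 49, 2118--2132. arXiv:0904.3653.

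Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330. arXiv:0803.2758.

Renault, J. (2014): General limit value in dynamic programming. Journal of Dynamics and Games, 1, 471--484. arXiv:1301.0451.

Renault, J. and X. Venel (2017): Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. Mathematics of Operations Research, 42, 349--376. Preprint version: arXiv:1202.6259.

Rosenberg, D., Solan, E. and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. The Annals of Statistics, 30, 1178--1193.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008. Preprint version: arXiv:1505.07495.

\end{document}
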